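# Optimal Feature Screening for Massive Data by Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Pan, Wu and Wang (2022) screen $p$ covariates by R-squared measures computed from $B$ subsamples of size $n$, taken from $N$ observations. When the qualitative covariates have up to $L$ levels, their screening consistency theorem needs the smallest relevant R-squared to be much larger than $L\{\log p/(nB)\}^{1/2}$. We show that the optimal order is

$$\frac{\log p+L/\log L+L^{1/2}\{\min(L,m_0)\log p\}^{1/4}}{m_0},\qquad m_0=\min(nB,N).$$

The upper and lower bounds agree up to constants unless both $L$ and $\log p$ are polylogarithmic in $m_0$. We also find the minimax rate of uniform convergence of the screening measures, without that exception. The results hold for random and sequential addressing, for every $n\ge1$, and for arbitrary level probabilities.

**Keywords:** Feature screening; Minimax rate; Qualitative covariates; Subsampling.

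## 1 Introduction

Sure independence screening (Fan and Lv, 2008) reduces the dimension of a regression by ranking covariates on marginal association. For massive data even this step is costly. Li et al. (2020) therefore aggregate moment estimates over data segments, and Ouyang et al. (2025) allocate observations to covariates adaptively.

Zhu et al. (2022) use repeated subsamples and allow qualitative covariates with a growing number of levels. They study a debiased average (DAS) measure and an aggregated moment (AMS) measure, under random addressing sampling (RAS) and sequential addressing sampling (SAS). Their main theorems give uniform convergence at rate $N^{-\nu}$, and hence screening consistency. In the form used in their supplement, the conditions under RAS include

$$L^2\log p\ll nBN^{-2\nu},\qquad \log p\ll n^{1/2},\tag{1.1}$$

and a lower bound on the level probabilities. Under SAS, $nB$ is replaced by $n^{1-2\delta}B$, where $\log p\ll n^{2\delta}$.

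This article replaces these sufficient conditions by sharp ones. First, we add an explicit correction to the aggregated moment measure and prove that it attains the minimax rate of uniform convergence. In particular, the rate $N^{-\nu}$ is attainable if and only if

$$\log p=O(m_0N^{-2\nu})\quad\text{and}\quad L=O(m_0N^{-\nu}).\tag{1.2}$$

Second, we determine the smallest signal at which screening consistency is possible. For $nB\le N$, its order is at most the square of the signal required by (1.1).

The closest techniques come from the study of large alphabets. Alternating weights go back to Good and Toulmin (1956); see also Orlitsky et al. (2016). Polynomial bias reduction and moment matching were developed by Jiao et al. (2015) and Wu and Yang (2016, 2019), with high-confidence versions by Hao and Orlitsky (2019). For a single treatment effect with a binary outcome and an $L$-level confounder, Zeng et al. (2024) and Tan and Syrgkanis (2026) obtain the rate $m^{-1/2}+L/(m\log m)$ from $m$ observations. The power $L^{3/4}$ occurs in closeness testing in Hellinger distance (Diakonikolas and Kane, 2016), and Diakonikolas et al. (2021) treat closeness testing at high confidence.

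Thus neither the logarithmic saving nor the power $3/4$ is new in itself. What we add is the sharp joint dependence on $p$, $L$ and the signal, for a response that is only marginally sub-Gaussian, and the resulting screening boundary.

Section 2 defines the measure, Section 3 states the results, and Section 4 discusses their limits. The appendices contain the proofs.

## 2 Model and Screening Measure

### 2.1 Model and Notation

The data are $N$ independent copies of a response $Y$, with variance $\sigma^2>0$, and of $p$ covariates. Covariate $j$ is either quantitative, written $X_j$, or qualitative, written $Z_j\in\{1,\dots,l_j\}$ with $2\le l_j\le L$. Let $\pi_{jl}=P(Z_j=l)$. The population measures of Zhu et al. (2022) are, respectively,

$$\mathcal R_j^2=\mathrm{corr}^2(X_j,Y),\qquad \mathcal R_j^2=\sigma^{-2}\sum_{l<l_j}\pi_{jl}\{E(Y\mid Z_j=l)-EY\}^2 .$$

Level $l_j$ is the baseline. Levels of probability zero are allowed and contribute nothing, so an empty baseline gives the usual correlation ratio. In the linear model

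$$Y=\beta_0+\sum_j\beta_jX_j+\sum_j\sum_{l<l_j}\gamma_{jl}I(Z_j=l)+\varepsilon,\tag{2.1}$$

let $\mathcal M_T$ be the set of covariates with a nonzero coefficient, and let $R_{\min}=\min_{j\in\mathcal M_T}\mathcal R_j^2$. Our upper bounds do not use (2.1). Our lower bounds hold within (2.1), with Gaussian noise independent of the covariates.

RAS draws $nB$ row indices independently and uniformly. SAS draws $B$ starting points independently and uniformly from $\{1,\dots,N-n+1\}$ and reads $n$ consecutive rows from each. We use every selected row once, which can be arranged by sorting the indices or starting points before reading.

Let $m$ be the number of distinct selected rows. Under both schemes, Lemma C.1 gives

$$m\le m_0=\min(nB,N),\qquad E(m_0/m)\le3.\tag{2.2}$$

Finite-sample statements are conditional on the indices, so the $m$ rows are independent and identically distributed. The lower bounds apply to any method using $m$ rows, and hence to both schemes with $m=m_0$.

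### 2.2 The Binomially Corrected Measure

For a quantitative covariate, $\widehat R_j^2$ is the squared sample correlation. For a qualitative covariate, let $m_l$, $\overline Y_l$ and $\widehat\sigma_l^2$ be the count, mean and unbiased sample variance of the responses at level $l$. Set $\widehat\sigma_l^2=0$ if $m_l\le1$. For a number $t\ge\log(ep)$, put

$$K=\Big\lfloor\tfrac14\log_2(1+L/t)\Big\rfloor,\qquad g_K(k)=\frac{1-(-1)^k\binom Kk}{K+1}.$$

The binomially corrected screening (BCS) measure is

$$\widehat R_j^2=\frac{\sum_{l<l_j}\big[m_l(\overline Y_l-\overline Y)^2-\{1-g_K(m_l)\}\widehat\sigma_l^2\big]}{\sum_{i=1}^m(Y_i-\overline Y)^2},\tag{2.3}$$

truncated to $[0,1]$. Empty levels contribute zero, and $0/0=0$.

Formula (2.3) needs only a count, a sum and a sum of squares per level, and these can be accumulated across subsamples. For $K=0$ it is the ordinary moment estimator. The correction divides the bias bound for a level by $K+1$ while keeping the bias nonnegative.

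## 3 Theoretical Properties

### 3.1 Uniform Convergence under RAS and SAS

One condition is needed.

**Assumption 1 (Sub-Gaussian Distribution).** *For a fixed $\kappa\ge4$, $E\exp\{(Y-EY)^2/(\kappa\sigma)^2\}\le2$. The same bound holds for each quantitative covariate, with its own mean and positive variance.*

Unless indicated otherwise, the positive constants $c,C,C_1,\dots$ depend only on $\kappa$. Let $\psi(x)=x\log(e/x)$ on $[0,1]$ and $\psi(x)=1$ for $x>1$. This function is concave and nondecreasing. Define

$$u=\frac1m\Big\{t+\frac{L}{\log(e+L/t)}\Big\}.$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-e^{-t}$, the following bounds hold for all $j$.*

*(a) (Quantitative Covariates)* $|\widehat R_j^2-\mathcal R_j^2|\le C\{(\mathcal R_j^2t/m)^{1/2}+t/m\}$.

*(b) (Qualitative Covariates)* $|\widehat R_j^2-\mathcal R_j^2|\le C[\{\psi(\mathcal R_j^2)t/m\}^{1/2}+\psi(u)]$.

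Part (a) is the classical bound for sample correlations. The next result shows that (b) is sharp, including its logarithms.

**Theorem 2.** *Let $p\ge3$, $L\ge2$, $r\in(0,1]$ and $t=\log(ep)$. For any estimators $\widetilde R_j^2$ based on $m$ rows, there is a model (2.1) with $p$ qualitative covariates, satisfying Assumption 1 and $\max_j\mathcal R_j^2\le r$, in which*

$$P\Big(\max_j|\widetilde R_j^2-\mathcal R_j^2|\ge c\min\big[r,\ \{\psi(r)t/m\}^{1/2}+\psi(u)\big]\Big)\ge\frac14 .$$

By Theorem 1, the estimators $\min(\widehat R_j^2,r)$ attain this rate.

**Corollary 1.** *Let $p\ge3$ and $t=\log(ep)$. Under RAS or SAS, the following statements hold for convergence uniform over Assumption 1.*

*(a) For $\nu\in(0,1/2)$, a maximum error of $O_p(N^{-\nu})$ is attainable if and only if (1.2) holds.*

*(b) A maximum error of $o_p(1)$ is attainable if and only if $t=o(m_0)$ and $L=o\{m_0\log(m_0/t)\}$.*

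*In both cases the BCS measure attains it.*

These results are proved in Appendix A.

**Remark 1.** In (1.1), $L^2$ multiplies $\log p$. In (1.2), the two quantities are constrained separately. Moreover, $n$ and $B$ enter only through $m_0$, so SAS loses nothing in order. Theorem 2 also shows that increasing $nB$ beyond $N$ cannot improve the rate. The comparison with (1.1) is therefore meant for $nB=O(N)$.

### 3.2 Screening Consistency

Let $\Sigma$ be the covariance matrix of the standardized $X_j$ and the variables $I(Z_j=l)/\sqrt{\pi_{jl}}$, $l<l_j$. We use the eigenvalue condition from Appendix D of the supplement to Zhu et al. (2022).

**Assumption 2 (Eigenvalue).** $\lambda_{\max}(\Sigma)\le\tau$ *for some* $\tau\ge1$.

For a signal level $r\le1$, screening consistency of a selected set $\widehat{\mathcal M}$ means

$$\{j:\mathcal R_j^2\ge r\}\subset\widehat{\mathcal M}\quad\text{and}\quad|\widehat{\mathcal M}|\le4\tau/r.\tag{3.1}$$

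With $r=R_{\min}$, these are the coverage and model size conclusions of their Theorems 6 and 7, written for a standardized response. Put $t_0=\log(\tau m)$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $t\ge\log(ep)+t_0^3$, and $C_1u\le r\le1$ for a sufficiently large $C_1$. Then $\widehat{\mathcal M}=\{j:\widehat R_j^2>r/2\}$ satisfies (3.1) with probability at least $1-1/m$.*

The proof is in Appendix B.1. A direct use of Theorem 1 would require $r\ge C\psi(u)$. We avoid the extra logarithm by using the sign of the bias and applying Assumption 2 to an exponential function of $Y^2$.

### 3.3 The Optimal Screening Boundary

When $L$ is only slightly larger than $\log p$, a preliminary filter improves Theorem 3. Let $M=\min(L,m)$ and

$$\rho(t)=\frac1m\Big\{t+\frac L{\log(eL)}+L^{1/2}(Mt)^{1/4}\Big\}.$$

Take $t=\log(ep)+t_0^{10}$. If $L\le t$ or $L\ge t^{3/2}$, use the rule of Theorem 3. Otherwise, split the rows into four parts of size $m'=\lfloor m/4\rfloor$, and use one part for each of the following steps.

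1. Estimate the mean and standard deviation of $Y$. Let $\widetilde Y$ be the response standardized by these estimates, clipped to $[-t_0,t_0]$, and rounded toward zero to a multiple of $1/m$.

2. Let $y_0=(M/t)^{1/4}$, and let $\widehat a$ be the sample mean of $\min(\widetilde Y^2,y_0)$. Put $f(y)=\min(y^2,y_0)-\widehat a$.

3. For each qualitative covariate, write $\widetilde Y_{l1},\dots,\widetilde Y_{lm_l}$ for the responses at level $l$, in row order. Summing over nonbaseline levels, compute
$$U_1=\sum_{l:m_l\ge2}\sum_{i\ne i'}\frac{\widetilde Y_{li}\widetilde Y_{li'}}{m_l-1},\quad U_2=\sum_{l:m_l\ge2}f(\widetilde Y_{l1})f(\widetilde Y_{l2}),\quad U_3=\sum_{l:m_l\ge1}(\widetilde Y_{l1}^2-y_0)_+.$$
Keep the covariates that rank among the $d_0=\lceil(\tau m)^3\rceil$ largest for at least one of these statistics. Also keep the $d_0$ quantitative covariates with the largest squared sample correlations.

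4. Apply the rule of Theorem 3 to the retained covariates, with $t$ replaced by $t'=\log(4ed_0)+t_0^3$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $t=\log(ep)+t_0^{10}$, and $C_1\rho(t)\le r\le1$ for a sufficiently large $C_1$. Then this procedure satisfies (3.1) with probability at least $1-C/m$.*

**Theorem 5.** *For every $A\ge1$ there is $c_A>0$ with the following property. Let $0<r\le c_A\min[1,\rho\{\log(ep)\}]$ and $p\ge(A/r)^2$. For every procedure based on $m$ rows, there is a model (2.1) with $R_{\min}\ge r$, satisfying Assumptions 1 and 2 with $\kappa=\tau=4$, in which*

$$P(\mathcal M_T\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le A/r)\le1/2.$$

The proofs are in Appendices B.2 and B.3.

**Remark 2.** Fix $\tau\ge4$. The two bounds have the same order whenever $\log p\ge t_0^{10}$ or $L\ge t_0^{11}$. The condition $p\ge(A/r)^2$ asks the screening to reduce the dimension substantially. It holds automatically at the boundary when $\log p\ge t_0^{10}$ and $m$ is large. By (2.2), screening consistency holds with unconditional probability tending to one once $R_{\min}\gg\rho(t)$, evaluated at $m_0$.

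## 4 Concluding Remarks

The upper bounds concern the BCS measure and its filtered version, not the original DAS and AMS measures. The constants have not been optimized. When both $L$ and $\log p$ are polylogarithmic in $m$, Theorems 4 and 5 leave a polylogarithmic gap. Finally, Theorem 5 measures the signal by $R_{\min}$, and two of its constructions use a small regression coefficient. It does not settle the problem under an additional lower bound on the coefficients.

## Appendix A Proof of the Uniform Convergence Results

The lemmas cited in Appendices A and B are proved in Appendix C.

### A.1 Proof of Theorem 1

**1. Proof of (a).** For $1\le s\le cm$, Bernstein's inequality bounds the errors of the five standardized sample moments by $C(s/m)^{1/2}$, with probability at least $1-Ce^{-s}$. The same bound follows for the sample correlation. Squaring gives

$$|\widehat R_j^2-\mathcal R_j^2|\le C\{(\mathcal R_j^2s/m)^{1/2}+s/m\}.\tag{A.1}$$

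Take $s$ to be a large multiple of $t$ and apply a union bound. If $t/m$ exceeds a small constant, the claim is trivial.

**2. Proof of (b).** We may likewise assume $u\le c$. Put $x=L/t$ and $z=mu/t=1+x/\log(e+x)$. The choice of $K$ gives

$$2^K(\sqrt{Lt}+t)\le2t(1+x)^{3/4}\le Ctz^{4/5}.\tag{A.2}$$

Apply Lemma C.4 with the same $s$. There, $\Lambda_j\le\log(3+z/u)\le C\log(ez)\log(e/u)$. Consequently

$$2^K\Lambda_j(\sqrt{Ls}+s)/m\le Cz^{-1/5}\log(ez)\,\psi(u)\le C\psi(u).$$

Also $\Delta_j\le C\psi(u)$ and $V_j\le\psi(\mathcal R_j^2)$. A union bound finishes the proof. □

### A.2 Proof of Theorem 2

**Step 1. A common design.** Define $q_r\in(0,1]$ by $\psi(q_r)=r$. For $0<q\le q_r$, let $b^2=\log(e/q)$. Let $W$ equal $b$ or $-b$ with probability $q/2$ each, and $0$ otherwise. Put $Y=W+\varepsilon$, with $\varepsilon\sim N(0,1)$. Then $\sigma^2=1+\psi(q)\in[1,2]$, and

$$Ee^{Y^2/16}\le(Ee^{W^2})^{1/8}Ee^{\varepsilon^2/8}\le(1+e)^{1/8}(4/3)^{1/2}<2.\tag{A.3}$$

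Two binary covariates record $\{W=b\}$ and $\{W=-b\}$, so (2.1) holds. The other $p-2$ covariates are conditionally independent given $W$. Covariate $j$ takes its baseline if $W=0$, and has law $P_j^\pm$ if $W=\pm b$. Every $\mathcal R_j^2$ is at most $\mathrm{var}(W)\le r$.

**Step 2. Reduction to testing.** Put $s=\log(p-2)+1/10$, so $s\asymp t$. Suppose two priors on $(P^+,P^-)$ have the following properties:

- the resulting ranges of $\mathcal R^2$ are separated by a gap $\delta_0$;
- the mixture laws of $\lfloor k\rfloor$ draws from each of $P^+$ and $P^-$ have total variation (TV) distance at most $1-e^{-s}$.

Choose one of the priors for each of the $p-2$ covariates by independent fair coins, and draw the pairs independently. If $q\le k/(10m)$, then with probability at least $0.9$ at most $k$ of the $W_i$ are nonzero.

Given such $W_i$ and the responses, the columns form independent testing problems. All coins can therefore be identified with probability at most $(1-e^{-s}/2)^{p-2}<0.65$. A maximum estimation error below $\delta_0/2$ would identify them. Hence the error is at least $\delta_0/2$ with probability at least $1/4$, for some model in the support of the prior.

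**Step 3. Binary covariates.** Let $P^-$ be concentrated on the baseline. Let $P^+(1)$ be $1/2$ or $1/2-\delta$, where $\delta\le1/4$. Since $\mathcal R^2=P^+(1)\psi(q)/(2\sigma^2)$, the gap is at least $\delta\psi(q)/4$.

For $k=s/(40\delta^2)$, the Kullback–Leibler divergence satisfies $\mathrm{KL}\le4k\delta^2=s/10$. By Tsybakov (2009, Lemmas 2.5 and 2.6),

$$1-\mathrm{TV}\ge\max\{1-\sqrt{\mathrm{KL}/2},\ e^{-\mathrm{KL}}/2\}\ge e^{-s}.$$

Here the first term is used for $1/10\le s\le1$ and the second for $s>1$.

Taking $\delta=1/4$ and $q=\min\{q_r,s/(25m)\}$ gives the lower bound $c\min\{r,\psi(t/m)\}$. Taking $q=q_r$ and $\delta=\min[1/4,\{s/(400mq_r)\}^{1/2}]$ gives $c\min[r,\{\psi(r)t/m\}^{1/2}]$, because $r^2/q_r=r\log(e/q_r)\ge\psi(r)$.

**Step 4. Many levels.** If $L\le Cs$, then $u\asymp t/m$ and Step 3 suffices. Otherwise use Lemma C.5 with $\eta=1/4$. Its $k$ is at least $cmu$. In its notation, $\mathcal R^2=\psi(q)\Gamma/\sigma^2$, so the gap is at least $\psi(q)/4$. Taking $q=\min\{q_r,k/(10m)\}$ gives $c\min\{r,\psi(u)\}$. The largest of the three lower bounds proves the theorem. □

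### A.3 Proof of Corollary 1

By (2.2) and Theorems 1 and 2, the optimal rate is $\min\{1,(t/m_0)^{1/2}+\psi(u)\}$, with $u$ evaluated at $m_0$. It is $O(N^{-\nu})$ exactly when $t=O(m_0N^{-2\nu})$ and $u=O(N^{-\nu}/\log N)$.

These conditions force $\log(e+L/t)=O(\log N)$, and hence (1.2). Conversely, assume (1.2). Since $u$ increases with $L$, we may take $L\asymp m_0N^{-\nu}$. Then $L/t\ge cN^\nu$, which gives the required bound on $u$.

For (b), consistency is equivalent to $u\to0$. For $w=m_0/t\to\infty$, the relation $x/\log(e+x)=o(w)$ is equivalent to $x=o(w\log w)$. □

## Appendix B Screening Consistency

In B.1 and B.2 we take $EY=0$ and $\sigma=1$. Let $\mathbf X$ be the vector with covariance $\Sigma$. For any square integrable $F$, Assumption 2 and the Cauchy–Schwarz inequality give

$$\|\mathrm{cov}(\mathbf X,F)\|^2\le\tau\,\mathrm{var}(F).\tag{B.1}$$

A qualitative covariate contributes $\sum_{l<l_j}\pi_{jl}\{E(F\mid Z_j=l)-EF\}^2$ to the left side.

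### B.1 Proof of Theorem 3

We use the notation of Lemma C.4. Taking $F=Y$ and $F=\exp\{Y^2/(2\kappa^2)\}$ in (B.1) gives $\sum_j\mathcal R_j^2\le\tau$ and $\sum_jv_j\le\tau$. Note also that $m\ge C_1$ and $r\ge1/m$.

**Step 1. Model size.** At most $4\tau/r$ covariates have $\mathcal R_j^2>r/3$ or $v_j>r$. Consider any other covariate. Let $s$ be a large multiple of $t$, and put $w=mr/t\ge C_1z$, with $z$ as in (A.2). Then $\Lambda_j\le\log(3+w)$, and (A.2) yields

$$2\Delta_j+e_j(s)\le Cr\Big[C_1^{-1/2}+\{w^{-1}\log(3+w)\}^{1/2}+w^{-1/5}\log(3+w)\Big].$$

This is at most $r/6$ for large $C_1$. Hence none of these covariates is selected, except with probability $Cpe^{-s}\le1/(2m)$.

**Step 2. Coverage.** At most $\tau/r\le\tau m$ covariates have $\mathcal R_j^2\ge r$. For these, take $s$ to be a large multiple of $t_0$. Since $v_j\le1$, we have $\Lambda_j\le Ct_0$ and $\Lambda_j^2s\le Ct$. By (A.2),

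$$e_j(s)\le C\{(\mathcal R_j^2u)^{1/2}+u\}<\mathcal R_j^2/2.$$

The lower inequality of Lemma C.4 contains no bias term. All these covariates are therefore selected, except with probability $C\tau me^{-s}\le1/(2m)$. □

### B.2 Proof of Theorem 4

If $L\le t$ or $L\ge t^{3/2}$, then $u\le C\rho(t)$ and Theorem 3 applies. Assume $t<L<t^{3/2}$, and put $H=\sqrt{Mt}$. Since $t\le m/C_1$ and $t\ge t_0^{10}$,

$$t\le H\le L,\qquad t_0^{5/2}\sqrt L\le t,\qquad mr\ge C_1\sqrt{LH}.\tag{B.2}$$

**Step 1. The first two parts.** By Bernstein's inequality, with probability at least $1-C/m$, these parts are such that an independent response satisfies

$$\|\widetilde Y-Y\|_2+|Ef(\widetilde Y)|\le C(t_0/m)^{1/2},\qquad Ee^{\widetilde Y^2/C}\le2,\qquad \widehat a\le C.\tag{B.3}$$

Indeed, rounding and clipping add at most $1/m+Ce^{-ct_0^2}\le C/m$ to the $L^2$ error of standardization. We condition on such a realization. Note that $|f|\le y_0$.

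**Step 2. Few covariates have a large statistic.** Let $\chi_j^2$ be the chi-squared divergence of the law of $(Z_j,\widetilde YI(Z_j<l_j))$ from the law it would have if $Z_j$ and $\widetilde Y$ were independent. Explicitly,

$$\chi_j^2=\sum_y\sum_{l<l_j}\pi_{jl}\frac{\{P(\widetilde Y=y\mid Z_j=l)-P(\widetilde Y=y)\}^2}{P(\widetilde Y=y)}.$$

There are at most $3mt_0$ values $y$. Applying (B.1) to their indicators gives $\sum_j\chi_j^2\le3\tau mt_0$. Thus $\chi_j^2\le1/m$ for all but at most $3\tau m^2t_0\le d_0$ covariates.

Fix a covariate with $\chi_j^2\le1/m$, and let $P_0$ denote probability under independence. By Cauchy–Schwarz, every event $\mathcal E$ determined by its three statistics satisfies

$$P(\mathcal E)^2\le(1+\chi_j^2)^{m'}P_0(\mathcal E)\le eP_0(\mathcal E).\tag{B.4}$$

Under $P_0$, condition on the levels and let $s$ be a large multiple of $t$. Each of the next three bounds fails with probability at most $Ce^{-s}$.

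The statistic $U_1$ is a quadratic form with zero diagonal, operator norm at most $1$, and squared Frobenius norm at most $2M$. Also $m(E\widetilde Y)^2\le Ct_0$. Centering the responses, and using (I2) of Appendix C for the quadratic part and a sub-Gaussian bound for the linear part, gives

$$U_1\le C(H+t+\sqrt{t_0t}+t_0)\le CH.$$

The statistic $U_2$ has at most $M$ independent terms. Each has mean at most $Ct_0/m$, second moment at most $C$, and absolute value at most $y_0^2$. Bernstein's inequality gives $U_2\le C(t_0+H+y_0^2t)\le CH$.

Finally, $E\exp\{c(\widetilde Y^2-y_0)_+\}\le1+2e^{-cy_0}$ and $M=ty_0^4$. Markov's inequality gives $U_3\le C(t+Me^{-cy_0})\le CH$.

By (B.4) and a union bound, there is $C_2$ such that, with probability at least $1-1/m$, at most $d_0$ covariates have $\max_kU_k>C_2H$.

**Step 3. Relevant covariates have a large expected statistic.** Fix a qualitative covariate with $\mathcal R_j^2\ge r$. Put $\lambda_l=m'\pi_{jl}$ and $\mu_l=E(\widetilde Y\mid Z_j=l)$. By (B.3) and the triangle inequality, $\sum_l\lambda_l\mu_l^2\ge m'r/2$. Conditioning on the counts gives

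$$EU_1=\sum_l\lambda_l\{1-(1-\pi_{jl})^{m'-1}\}\mu_l^2\ge c\sum_l\lambda_l\min(1,\lambda_l)\mu_l^2.$$

Let $f_l=E\{f(\widetilde Y)\mid Z_j=l\}$ and $h_l=E\{(\widetilde Y^2-y_0)_+\mid Z_j=l\}$. For $\lambda_l\le1$ and $k=1,2$ we have $P(m_l\ge k)\ge c\lambda_l^k$. Therefore

$$EU_2\ge c\sum_{\lambda_l\le1}\lambda_l^2f_l^2,\qquad EU_3\ge c\sum_{\lambda_l\le1}\lambda_lh_l.$$

Split the levels at $\lambda_l=a$, where $a=(H/L)^{1/2}\le1$. For the smaller levels use $\mu_l^2\le\widehat a+f_l+h_l$ and Cauchy–Schwarz. This gives

$$m'r/2\le C\{a^{-1}EU_1+La+(L\,EU_2)^{1/2}+EU_3\}.$$

Since $H/a=La=\sqrt{LH}$, (B.2) shows that $\max_kEU_k/H$ exceeds any prescribed constant when $C_1$ is large enough.

**Step 4. Concentration for relevant covariates.** Take $s=2t_0$. Consider a sum, over levels with $m_l\ge2$, of a function of the first two responses that is bounded by $b$. Hoeffding's inequality given the levels, followed by (I3) for the conditional mean, bounds its deviation by $Cb\sqrt{Ls}$. The same holds for a function of the first response, summed over $m_l\ge1$ or over $m_l=1$.

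Take $b=y_0^2$ or $b=t_0^2$ and use (B.2). The deviations of $U_2$, $U_3$ and $U_0=\sum_{m_l=1}\widetilde Y_{l1}^2$ are then at most $CH$.

The sum $U_0+U_1$ is the statistic $T_g$ of Lemma C.3 for the response $\widetilde Y$ and $g(k)=I(k=1)$. Here $\Lambda\le Ct_0$ and $\sum_l\lambda_l\mu_l^2\le C\,EU_1+Lt_0^2$. Its deviation is thus at most

$$C\{t_0(EU_1)^{1/2}+t_0^2\sqrt L\}\le EU_1/2+CH.$$

Hence $U_k\ge EU_k/2-CH$ for $k=1,2,3$, with probability at least $1-Ce^{-2t_0}$. There are at most $\tau m$ relevant covariates. By Step 3, all the qualitative ones have $\max_kU_k>C_2H$, except with probability $C/m$. By Step 2, they are retained.

**Step 5. The final selection.** Apply Theorem 1(a) to the third part. Every relevant quantitative covariate has squared sample correlation above $r/2$, and at most $3\tau/r\le d_0$ quantitative covariates do. The relevant ones are therefore retained as well.

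At most $4d_0$ covariates remain. They satisfy Assumption 2 and were chosen independently of the fourth part. Since $t'\le Ct_0^3\le CL^{3/10}$, the value of $u$ for that part is at most $CL/\{m\log(eL)\}$. Theorem 3 completes the proof. □

### B.3 Proof of Theorem 5

Put $t=\log(ep)$, $H=\sqrt{Mt}$, $d=A/r\le\sqrt p$, and $\mathcal E_j=\{j\in\widehat{\mathcal M},|\widehat{\mathcal M}|\le d\}$. Under any law, $\sum_jP(\mathcal E_j)\le d$. Since $p\ge c_A^{-2}$, we may assume that $p$ is large.

Let $C_0=C_0(A)$ be a large constant, fixed before $c_A$. If $\min\{1,\rho(t)\}\le C_0t/m$, use Step 1. Otherwise $m\rho(t)\le2(t+L)$ implies $M\ge(C_0/2-1)t$. Also, one of the last two terms of $\rho(t)$ is at least $\rho(t)/3$. Steps 3 and 4 treat these two cases.

**Step 1. The term $t/m$.** Let the covariates record independent fair signs $S_j$. Under $P_j$, let $Y=2\sqrt r\,S_j+\varepsilon$ with $\varepsilon\sim N(0,1)$. Both assumptions hold and $\mathcal R_j^2\ge r$.

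Under $P_0$, let $Y=\varepsilon$. Some $J$ has $P_0(\mathcal E_J)\le p^{-1/2}$, and $\mathrm{KL}(P_J\|P_0)=2mr$. The data processing inequality gives

$$P_J(\mathcal E_J)\le\frac{2mr+\log2}{(\log p)/2}\le\frac12.$$

**Step 2. A design for the other terms.** Let $Y=S+\varepsilon$, where $S$ is a fair sign recorded by $Z_1$. Given $S$, the other covariates are independent. Covariate $j\ge2$ takes its baseline with probability $1-q$, and is otherwise drawn from a law $P_j^S$ on $\{1,\dots,L-1\}$.

With $\Gamma_j$ as in Lemma C.5, $E\{E(S\mid Z_j)^2\}=q\Gamma_j$ and $\mathcal R_j^2=q\Gamma_j/2$. For any functions $f_j=f_j(Z_j)$, conditioning on $S$ gives

$$\mathrm{var}\Big(\sum_jf_j\Big)\le\sum_jEf_j^2+\Big(\sum_jESf_j\Big)^2\le\Big(2+q\sum_{j\ge2}\Gamma_j\Big)\sum_jEf_j^2.$$

It now suffices to find such a law and an index $J\ge2$ with

$$q\sum_{j\ge2}\Gamma_j\le2,\qquad\mathcal R_J^2\ge2r,\qquad P(\mathcal E_J)\le0.45.\tag{B.5}$$

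To see this, add $\gamma I(Z_J=l)$ to $Y$, for a nonbaseline level $l$ of positive probability. Then $\mathcal M_T=\{1,J\}$, and Assumption 2 holds with $\tau=4$. For small $\gamma>0$, continuity and (A.3) with $q=1$ give Assumption 1, $R_{\min}\ge r$ and $P(\mathcal E_J)\le1/2$.

**Step 3. The term $L/\{m\log(eL)\}$.** Take $q=8r$, and use Lemma C.5 with $s=1/10$ and $\eta=1/(40A)$. Draw the pairs of $\lceil4d\rceil$ covariates independently from $\Pi_0$. Let $P_j^+=P_j^-$ for the remaining $j\ge2$. One of the former covariates, say $J$, has $P(\mathcal E_J)\le1/4$ under this mixture.

Now draw the pair of $J$ from $\Pi_1$ instead. This column has more than $k$ nonbaseline entries with probability at most $mq/k$, which is at most $0.1$ for small $c_A$. The law of the data thus changes by at most $1-e^{-1/10}+0.1<0.2$ in total variation.

Every realization has $q\sum_j\Gamma_j\le q+5dq\eta\le2$ and $\mathcal R_J^2\ge2r$. Some realization therefore satisfies (B.5).

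**Step 4. The term $\sqrt{LH}/m$.** As in lower bounds for closeness testing, we hide rare informative levels among uninformative ones. Put

$$a=c_0\min\{(H/L)^{1/2},M/L\},\qquad q=M/(80m),$$

with a small absolute constant $c_0$.

Independently, give each nonbaseline level the intensities $(\alpha^+,\alpha^-)=(1,1)$ with probability $M/(2L)$. Otherwise, the null prior gives it $(a,a)$. The alternative prior gives it $(2a,0)$ or $(0,2a)$ with equal probability. Normalize the intensities to obtain $P^\pm$.

Observe independent Poisson counts with these intensities. For one level, the two mixture probabilities of counts $(i,k)$ agree if $i+k\le1$. Otherwise they differ by at most $(2a)^{i+k}/(i!k!)$. The null probability is at least $Me^{-2}/(2L\,i!k!)$. The chi-squared divergence for one level is therefore at most $Ca^4L/M$. For all levels together,

$$1+\chi^2\le\exp(Ca^4L^2/M)\le\exp(Cc_0^4t)\le p^{1/4}.\tag{B.6}$$

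Call an alternative realization regular if both total intensities lie in $[M/4,3M]$ and at least $L/4$ levels have a zero intensity. Since $M$ is large, Chebyshev's inequality shows that this has probability at least $0.99$. A regular realization has $\Gamma\ge La/(12M)$, so

$$\mathcal R^2\ge cLa/m\ge c\min\{1,\sqrt{LH}/m\}\ge2r.$$

Null realizations have $\Gamma=0$. If all covariates $j\ge2$ follow the null prior, some $J$ has $P(\mathcal E_J)\le d/(p-1)$.

From the Poisson counts, simulate a data set as follows. Generate the signs, the responses, the other columns under the null prior, and the nonbaseline positions of column $J$. Fill these positions from the randomly ordered Poisson observations of the matching sign, and abort if they run out.

Given the intensities, the randomly ordered observations are initial segments of independent sequences from $P^\pm$. The simulation can thus be coupled with the model so that the two agree unless it aborts. For a regular realization, comparing the required and available numbers with $M/8$ bounds the abort probability by $0.11$.

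Let $\mathcal E$ be the event that there is no abort and $\mathcal E_J$ occurs. Its null probability is at most $d/(p-1)$. If no law satisfied (B.5), its alternative probability would be at least $0.99(0.45-0.11)>1/4$. Cauchy–Schwarz and (B.6) would then give $1/16\le p^{3/4}/(p-1)$, which is false for large $p$. □

## Appendix C Technical Lemmas

### C.1 Technical Lemmas for the Upper Bounds

We use three standard inequalities. For $s\ge1$, each holds with probability at least $1-4e^{-s}$.

**(I1)** If the $D_i$ are independent and $\sum_iE|D_i|^k\le k!\,Vb^{k-2}$ for all $k\ge2$, then $|\sum_i(D_i-ED_i)|\le C(\sqrt{Vs}+bs)$ (Boucheron et al., 2013, Theorem 2.10).

**(I2)** If the $\xi_i$ are independent and centered, with $Ee^{\xi_i^2/b^2}\le2$, then $|\xi^\top Q\xi-E\xi^\top Q\xi|\le Cb^2(\|Q\|_F\sqrt s+\|Q\|s)$ (Rudelson and Vershynin, 2013).

**(I3)** If $(m_l)_{l\le L}$ is multinomial and each function $\phi_l$ has total variation at most $b$, then $|\sum_l\{\phi_l(m_l)-E\phi_l(m_l)\}|\le Cb\sqrt{Ls}$.

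For (I3), write each $\phi_l$ as a difference of nondecreasing functions. Multinomial counts are negatively associated, so Hoeffding's inequality applies to both resulting sums (Dubhashi and Ranjan, 1998).

**Lemma C.1.** *Under RAS and SAS, $E(1/m)\le1/(nB)+2/N$.*

*Proof.* RAS is SAS with $nB$ windows of length one, so consider SAS. Let $n_i$ count the windows containing row $i$, and let $p_i$ be the probability that a given window contains it. Then $\sum_ip_i=n$ and $p_i\le\min\{1,n/(N-n+1)\}\le2n/N$. Hence

$$E\sum_in_i^2=nB+B(B-1)\sum_ip_i^2\le nB+2(nB)^2/N.$$

The claim follows from $(nB)^2\le m\sum_in_i^2$. □

**Lemma C.2.** *If $K\le m$ and $\xi\sim\mathrm{Bin}(m,\pi)$, then $0\le Eg_K(\xi)\le2\min\{m\pi,1/(K+1)\}$.*

*Proof.* Put $\alpha=\sqrt{1-\pi}$ and $\beta=\sqrt\pi$. The coefficient of $x^Ky^m$ in $(\alpha x-\beta y)^K(\beta x+\alpha y)^m$ is

$$h=\sum_k(-1)^k\binom Kk\binom mk\beta^{2k}\alpha^{m+K-2k}.$$

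Under the standard Gaussian measure on $\mathbb C^2$, distinct monomials are orthogonal and rotations preserve the $L^2$ norm. Therefore $|h|\le1$. Since $E(-1)^\xi\binom K\xi=\alpha^{m-K}h$, we obtain $0\le Eg_K(\xi)\le2/(K+1)$.

It remains to treat $m\pi(K+1)\le1$. We have $g_K(0)=0$, $|g_K(k)|\le(K+1)^{k-1}$ for $k\ge1$, and $P(\xi=k)\le(m\pi)^k/k!$. Summing gives $E|g_K(\xi)|\le2m\pi$. □

For the next lemma, fix one qualitative covariate $Z$, and let sums over $l$ exclude the baseline. Suppose $Ee^{Y^2/\kappa^2}\le2$, where $Y$ need not be centered. Let $\mu_l$ and $\sigma_l^2$ be its conditional means and variances, and define

$$\theta=\sum_l\pi_l\mu_l^2,\quad F=e^{Y^2/(2\kappa^2)},\quad F_l=E(F\mid Z=l),\quad v=\sum_l\pi_l(F_l-EF)^2.$$

Then $1\le EF\le\sqrt2$ and $v\le\mathrm{var}(F)\le1$.

**Lemma C.3.** *Let $g(0)=0$ and $g(1)=1$, and let $g$ have total variation at most $G$. Put*

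$$T_g=\sum_l\big[m_l\overline Y_l^2-\{1-g(m_l)\}\widehat\sigma_l^2\big].$$

*Then $ET_g=m\theta+\sum_l\sigma_l^2Eg(m_l)$. For $s\ge1$, let $\Lambda=\log(3+mv/s)$ and $V=\min\{\psi(\theta),\Lambda\theta\}$. With probability at least $1-Ce^{-s}$,*

$$|T_g-ET_g|\le C\{\sqrt{mVs}+G\Lambda(\sqrt{Ls}+s)\}.$$

*Proof.* Given the levels, the $l$th summand has mean $m_l\mu_l^2+g(m_l)\sigma_l^2$, including when $m_l=0$ or $1$. This proves the formula for $ET_g$. We now split the levels into $\mathcal B=\{l:F_l>e^\Lambda\}$ and the remaining set $\mathcal G$.

**Part 1. Levels in $\mathcal B$.** Here $F_l-EF\ge F_l/2$, so

$$\sum_{\mathcal B}\pi_lF_l\le e^{-\Lambda}\sum_{\mathcal B}\pi_lF_l^2\le4ve^{-\Lambda}\le4s/m.$$

Let $W=\sum_iY_i^2I(Z_i\in\mathcal B)$. Then $Ee^{W/(2\kappa^2)}\le(1+4s/m)^m\le e^{4s}$. Hence $EW\le8\kappa^2s$, and $W\le10\kappa^2s$ with probability at least $1-e^{-s}$. These levels contribute at most $GW$ to $T_g$ in absolute value. Their contribution to the deviation is at most $CGs$.

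**Part 2. Levels in $\mathcal G$.** Put $b^2=2\kappa^2\Lambda/\log2$. Jensen's inequality gives $E(e^{Y^2/b^2}\mid Z=l)\le2$ for $l\in\mathcal G$. In particular, $\mu_l^2+\sigma_l^2\le b^2$.

Let $\xi$ collect the residuals $Y_i-\mu_{Z_i}$ of the rows with $Z_i\in\mathcal G$. These levels contribute

$$\sum_iD_i+\sum_{\mathcal G}\sigma_l^2g(m_l)+\{\xi^\top Q\xi-E(\xi^\top Q\xi\mid Z_1,\dots,Z_m)\},$$

where $D_i=\mu_{Z_i}(2Y_i-\mu_{Z_i})I(Z_i\in\mathcal G)$. The matrix $Q$ has one block for each occupied level. That block has eigenvalue $1$ once, and eigenvalue $\{g(m_l)-1\}/(m_l-1)$ with multiplicity $m_l-1$.

Thus $\|Q\|\le G$ and $\|Q\|_F^2\le2G^2L$. By (I3), and by (I2) given the levels, the last two terms deviate by at most $CGb^2(\sqrt{Ls}+s)$.

**Part 3. The sum of the $D_i$.** For $k\ge2$, the conditional Minkowski and Jensen inequalities give $E|D_i|^k\le3^kJ_k$, where $J_k=E\{|\mu_ZY|^kI(Z\in\mathcal G)\}$. The conditional sub-Gaussian moment bound gives

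$$J_k\le C^kk^{k/2}b^{2k-4}\,b^2\theta.$$

Alternatively, split at $Y^2=y$. On $\{Y^2\le y\}$ use $|Y|^k\le y|Y|^{k-2}$ and the conditional moment bound. On $\{Y^2>y\}$ use $|\mu_Z|^{k-2}\le b^{k-2}$ and

$$E\{\mu_Z^2|Y|^kI(Y^2>y)\}\le\|Y\|_8^2\,\|Y\|_{4k}^k\,P(Y^2>y)^{1/2}.$$

Since $b\ge1$, this yields

$$J_k\le C^kk^{k/2}b^{2k-4}\{y\theta+e^{-y/(2\kappa^2)}\}.$$

Choose $y=2\kappa^2\log\{e/\min(\theta,1)\}$; the case $\theta=0$ is trivial. Because $k^{k/2}\le k!$, the two bounds give $E|D_i|^k\le k!\,CV(Cb^2)^{k-2}$. Now apply (I1). □

For covariate $j$, let $v_j$, $\Lambda_j$ and $V_j$ be the above quantities for the standardized response, so that $\theta=\mathcal R_j^2$. For a quantitative covariate, set $v_j=0$ in these definitions.

**Lemma C.4.** *Suppose Assumption 1 holds, $u\le c$ and $1\le s\le cm$. For each $j$, with probability at least $1-Ce^{-s}$,*

$$-e_j(s)\le\widehat R_j^2-\mathcal R_j^2\le2\Delta_j+e_j(s),$$

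*where*

$$e_j(s)=C\Big\{\Big(\frac{V_js}m\Big)^{1/2}+\frac{2^K\Lambda_j(\sqrt{Ls}+s)}m\Big\},\qquad0\le\Delta_j\le C\min\{\psi(u),u+\sqrt{uv_j}\}.$$

*Proof.* The quantitative case is (A.1), with $\Delta_j=0$. In the qualitative case, standardize $Y$ and put $\Delta_j=m^{-1}\sum_l\sigma_l^2Eg_K(m_l)$.

**Part 1. Bias.** Since $K\le Cmu/t\le m$, Lemma C.2 gives $0\le\Delta_j\le2E\{Y^2\omega(Z)\}$. Here $\omega(l)=\min[1,\{m(K+1)\pi_l\}^{-1}]$, and $\omega=0$ at the baseline. We have

$$E\omega^2\le E\omega\le L/\{m(K+1)\}\le Cu.$$

Taking $y=\kappa^2\log(e/u)$ in $E(Y^2\omega)\le yE\omega+E(Y^2-y)_+$ gives the bound $C\psi(u)$. On the other hand, $Y^2\le2\kappa^2F$ and

$$E(F\omega)=EF\,E\omega+\sum_l\pi_l\omega(l)(F_l-EF)\le C(u+\sqrt{uv_j}).$$

**Part 2. Centering and scaling.** With probability at least $1-Ce^{-s}$, each of

$$\overline Y,\qquad m^{-1}\sum_i(Y_i-\overline Y)^2-1,\qquad m^{-1}\sum_iY_iI(Z_i<l_j)-\sum_l\pi_l\mu_l$$

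is at most $C(s/m)^{1/2}$ in absolute value. The numerator of (2.3) equals

$$T_{g_K}-2\overline Y\sum_iY_iI(Z_i<l_j)+\overline Y^2\sum_lm_l.$$

Since $(\sum_l\pi_l\mu_l)^2\le\mathcal R_j^2\le V_j$, it differs from $T_{g_K}$ by at most $C(\sqrt{mV_js}+s)$.

Apply Lemma C.3 with $G=2^{K+1}$. Before truncation, the measure equals $(\mathcal R_j^2+\Delta_j+\delta_1)(1+\delta_2)$. Here $|\delta_1|$ has the bound defining $e_j(s)$, and $|\delta_2|\le C(s/m)^{1/2}\le1/2$. Both inequalities follow after enlarging $C$. Truncation moves the estimate toward $\mathcal R_j^2$, so it preserves them. □

### C.2 A Technical Lemma for the Lower Bounds

For distributions $P^\pm$ on $\{1,\dots,L-1\}$, define

$$\Gamma=\frac12\sum_l\frac{(P_l^+-P_l^-)^2}{P_l^++P_l^-}\in[0,1].$$

The next proof follows the moment matching and Poissonization method of Wu and Yang (2016), with an explicit pair of priors.

**Lemma C.5.** *For $\eta\in(0,1/2)$ there are $c_\eta,C_\eta>0$ with the following property. Let $s\ge1/10$, $L\ge C_\eta s$ and $k=c_\eta L/\log(L/s)$. There are priors $\Pi_0$ and $\Pi_1$ on $(P^+,P^-)$, supported on $\{\Gamma\le\eta\}$ and $\{\Gamma\ge1-\eta\}$ respectively, such that the mixture laws of $\lfloor k\rfloor$ draws from each of $P^+$ and $P^-$ satisfy $\mathrm{TV}\le1-e^{-s}$.*

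*Proof.* **Part 1. Matching moments.** Put $\zeta=\eta/3$, $D=\lceil\log_2(4L/s)\rceil$, $a=\zeta/(96D)$, and $x_i=i^2/(24D)$ for $1\le i\le D$. The Lagrange basis polynomials $\varphi_i$ for these nodes satisfy

$$|\varphi_i(a)|\le|\varphi_i(0)|=\frac{2(D!)^2}{(D-i)!(D+i)!}\le2.$$

By interpolation, the signed measure $\delta_a-\sum_i(a/x_i)^2\varphi_i(a)\delta_{x_i}$ annihilates $x^2,\dots,x^D$. Its part on the nodes has total variation at most $1$, and absolute first moment at most $2a^2\sum_ix_i^{-1}\le\zeta a$.

Let $\nu_1$ and $\nu_0$ be one half of its positive and negative parts. Their total mass is at most one, and their moments of orders $2,\dots,D$ agree. Their first moments satisfy $a_1\ge a/2$ and $a_0\le\zeta a_1$.

**Part 2. Poisson mixtures.** For $\omega\in\{0,1\}$, draw intensities $(\alpha^+,\alpha^-)$ independently for each level as follows:

- with weight $\nu_\omega(dx)$, the level is *pure*, and receives $(2x,0)$ or $(0,2x)$ with equal probability;
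- with weight $\nu_{1-\omega}(dx)$, it receives $(x,x)$;
- with the remaining probability, it receives $(0,0)$.

Under both choices of $\omega$, $E\alpha^\pm=a_0+a_1$. By Part 1, all joint moments of total degree $2,\dots,D$ also agree.

Observe independent Poisson counts with these intensities. Expand the exponential in their probability mass function. The terms of total degree at most $D$ cancel between the two mixtures. Summed over the counts, the terms of degree $h$ have total absolute value at most $\{2(\alpha^++\alpha^-)\}^h/h!\le(D/6)^h/h!$. The distance for one level is thus at most

$$\sum_{h>D}(D/6)^h/h!\le2^{-D}\le s/(4L).$$

Coupling the levels independently gives $\mathrm{TV}\le1-e^{-s/2}$ for all the counts.

**Part 3. Normalization.** Put $n_0=(L-1)(a_0+a_1)\ge c\zeta L/D$. Let $\mathcal A$ be the event that $\sum_l\alpha_l^+$, $\sum_l\alpha_l^-$ and the sum of $x$ over the pure levels are all within $\zeta n_0$ of their means. The summands lie in $[0,D]$, and each sum has mean at most $n_0$. Bernstein's inequality gives $P(\mathcal A^c)\le6\exp(-c\zeta^3L/D^2)$.

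Define $\Pi_\omega$ by conditioning on $\mathcal A$ and normalizing $\alpha^\pm$. On $\mathcal A$, the levels that are not pure contribute at most $\zeta^2$ to $\Gamma$. Consequently

$$\Gamma\le\frac{2\zeta}{1-\zeta}+\zeta^2\le\eta\quad(\omega=0),\qquad\Gamma\ge\frac{1-2\zeta}{1+\zeta}\ge1-\eta\quad(\omega=1).$$

Choose $c_\eta$ so that $k\le n_0/2$. On $\mathcal A$, both Poisson totals exceed $k$ except with probability $2e^{-cn_0}$. Given the intensities and such totals, randomly ordering the observations and keeping the first $\lfloor k\rfloor$ of each sign produces independent draws from $P^\pm$. The required distance is therefore at most

$$1-e^{-s/2}+C\exp(-c\zeta^3L/D^2).$$

For large $C_\eta$, the last term is at most $e^{-s}/20\le e^{-s/2}-e^{-s}$. □
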